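\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pol}{pol}
\numberwithin{equation}{section}

\begin{document}

\title{A Grothendieck Inequality for McKean--Vlasov Control Problems with Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many common Brownian motions a McKean--Vlasov control problem in $\R^d$ needs. The covariance of each particle is prescribed, and the controller may factorize its common part, particle by particle, through a common Brownian motion of dimension $k\ge d$. Let $V_k$ be the value. For bounded coefficients that are continuous in the control and have bounded Lipschitz first derivatives, we prove that $V_k-\lim_N V_N\le c/k$, uniformly in the initial law.

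In every dimension there is one set of smooth coefficients for which the supremum of this loss over initial laws is of order $1/k$. Hence no finite number of Brownian motions suffices. For a normalized class of tracking problems we determine the worst-case loss exactly. It is governed by the constant of the little Grothendieck inequality with a rank constraint. For $d\ge2$ we also construct a single problem, with compactly supported initial law, in which every additional Brownian motion strictly lowers the value.
\end{abstract}

\noindent\textit{Mathematics Subject Classification (2020):} 93E20, 49N80, 60H10, 90C22.\\
\textit{Keywords and phrases:} mean-field control, controlled common noise, Grothendieck inequality, rank constraint, third adjoint process.

\tableofcontents

\section{Introduction}
We study the minimization of the cost functional
\begin{equation}\label{eq:cost}
J(\alpha,\Gamma)=\E\left[\int_0^T f(t,X_t,\mu_t,\alpha_t)\dd t+g(X_T,\mu_T)\right]
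\end{equation}
for the controlled McKean--Vlasov SDE
\begin{equation}\label{eq:state}
\mathrm{d}X_t=A(t,X_t,\mu_t,\alpha_t)\dd t+B(t,X_t,\mu_t,\alpha_t)\dd W^1_t+C(t,X_t,\mu_t,\alpha_t)\Gamma_t\dd W^0_t,\qquad X_0=x_0 .
\end{equation}
The state and the idiosyncratic noise $W^1$ have dimension $d$, the matrices $B$ and $C$ are $d\times d$, and $\mu_t=\cL(X_t\mid\cF^0_t)$ is the law of the state given the common noise $W^0$. The common noise has dimension $k\ge d$. A control consists of an action $\alpha$, with values in a metric space $U$, and a \emph{frame} $\Gamma$, with values in
\[
\cS_{d,k}:=\{\Gamma\in\R^{d\times k}:\ \Gamma\Gamma^*=I_d\}.
\]
Both are progressively measurable. We write $V_k$ for the infimum of $J$. It is non-increasing in $k$, and we put $V_\infty:=\lim_k V_k$.

For $k=d$ and $\Gamma\equiv I_d$, this is the problem for which Spille and Stannat \cite{SS} proved a maximum principle of Peng type. The matrices $C\Gamma$ are precisely the $d\times k$ matrices $\Sigma$ with $\Sigma\Sigma^*=CC^*$, so the covariance of a single particle depends neither on $\Gamma$ nor on $k$. In classical control the generator contains nothing but this covariance, and there is no reason to use more Brownian motions than state variables.

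The maximum principle of \cite{SS}, however, contains the term $\langle\mathfrak{P},\delta C\,\delta\hat C^*\rangle$, in which a third adjoint process pairs the diffusion coefficients of two conditionally independent particles. In \eqref{eq:state} such a term sees the kernel $\Gamma\hat\Gamma^*$, and the set of available kernels grows with $k$. This leads to our question: \emph{how many common Brownian motions does the controller need, and how much is lost with only $k$ of them?}

The answer is expressed by the constant
\begin{equation}\label{eq:rho}
\rho_{d,k}:=\frac{1}{d\sqrt k}\,\E\tr\sqrt{GG^*},
\end{equation}
where $G$ is a $d\times k$ matrix with independent standard normal entries. For bounded coefficients that are continuous in the action and have bounded Lipschitz first derivatives, Theorem \ref{thm:main} states that
\[
0\le V_k-V_\infty\le c\,(1-\rho_{d,k})\le c\,\frac{d+1}{2k},
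\]
with $c$ independent of $k$ and of the initial law. No convexity, ellipticity or regularity of the value function is assumed.

This estimate is sharp in two respects. For a normalized class of tracking problems, Theorem \ref{thm:constant} gives the best possible inequality,
\[
V_k\le V_\infty+2(1-\rho_{d,k})\big(d+\sqrt{d\,V_\infty}\big).
\]
For $d=k=1$ and $V_\infty$ close to zero, the worst-case loss is thus $2(1-\sqrt{2/\pi})$. Theorem \ref{thm:rate} shows that the rate $1/k$ is attained, as a supremum over initial laws, by one set of coefficients with the regularity required in \cite{SS}. This holds already for $d=1$. For $d\ge 2$ the theorem also provides a single problem, with compactly supported initial law, in which $V_d>V_{d+1}>\cdots$ and $V_k-V_\infty\ge c\,k^{-1-13/(d-1)}$. We do not determine the optimal exponent for a fixed initial law in a fixed dimension.

Peng's maximum principle \cite{Peng} was extended to general McKean--Vlasov dynamics by Buckdahn, Li and Ma \cite{BLM}, and the third adjoint process was introduced in \cite{SS0}. For controlled common noise, a two-particle term also occurs in the Bellman equation of Pham and Wei \cite{PW}. Dynamic programming and the equivalence of formulations are treated by Djete, Possama\"i and Tan \cite{DPT1,DPT2}, and randomized policies by Ren, Wei, Yu and Zhou \cite{RWYZ}. In all these works the dimension of the noise is fixed. We know of no earlier result on its influence on the value.

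Our tools come from the static problem of maximizing a quadratic form over unit vectors of $\R^k$. For positive semidefinite forms, the ratio between the optimal values for $k=1$ and $k=\infty$ is at least $\rho_{1,1}^2=2/\pi$. This is the little Grothendieck inequality \cite{Gro,Nes}. Bri\"et, de Oliveira Filho and Vallentin \cite{BOV} obtained $\rho_{1,k}^2$ for rank $k$, and Bandeira, Kennedy and Singer \cite{BKS} treated matrix variables. For indefinite forms, an additive bound of order $1/k$ is due to Montanari and Sen \cite{MS}. The Gaussian rounding in Section \ref{sec:round} and the Gaussian extremal configuration in Section \ref{sec:constant} are taken from this literature. Brownian motion has been used to round static programs in \cite{ABG,EN}, whereas here the object to be rounded is itself a stochastic control.

The static theory cannot simply be inserted into the Bellman equation, because the value function need not be smooth. We therefore round the control directly. A control designed for $N\gg k$ Brownian motions depends on the history of all of them, so the rounded control has to reconstruct such a history from $k$ Brownian motions. We achieve this by time sharing, a variant of the chattering construction \cite{EKNJ}, combined with an exact quadrature of the Gaussian rounding. The resulting state differs from the original one by a term of order $k^{-1/2}$. Its leading part is odd under a reflection of the common noise, and so the cost changes only at order $1/k$.

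Section \ref{sec:prelim} fixes the setting. The rounding is constructed in Section \ref{sec:round}, and its cost is estimated in Section \ref{sec:var}. Section \ref{sec:main} contains the time sharing and the main inequality. Sections \ref{sec:constant} and \ref{sec:rate} prove the optimality of the constant and of the rate. In Section \ref{sec:adjoint} we derive from the adjoint processes of \cite{SS} a sufficient condition for $V_{k+1}<V_k$, which Section \ref{sec:example} illustrates. A routine approximation is deferred to Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}
As in \cite{SS}, we work on a completed product $\Omega^0\times\Omega^1$. The first factor is the canonical space of $W^0$. The second carries $x_0\in L^2$ and the independent Brownian motion $W^1$. The filtration is the augmented one generated by $x_0$, $W^1$ and $W^0$. Expectation and law with respect to the second factor are denoted by $\E^1$ and $\cL^1$, so that $\mu_t=\cL^1(X_t)$. A hat marks the copy of a random variable in which $\omega^1$ is replaced by an independent variable. We write $\hat\E$ for integration over that variable and $\bar\E$ for integration over all variables. The model in which $W^0$ has dimension $k$ is called the \emph{$k$-model}.

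For matrices, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Frobenius product and norm, and $\|M\|_1=\tr\sqrt{MM^*}$. Recall that
\begin{equation}\label{eq:dual}
\|M\|_1=\max_{\Gamma\in\cS_{d,k}}\langle\Gamma,M\rangle,\qquad M\in\R^{d\times k}.
\end{equation}
The Lions derivative \cite{CD} of $\varphi$ is written $\varphi_\mu(\cdot)(y)$.

\begin{assumption}\label{ass}
The metric space $U$ is non-empty and separable. Each $\varphi\in\{A,B,C,f,g\}$ is continuous in $u$, differentiable in $x$ and Lions differentiable in $\mu$. The functions $\varphi$, $\varphi_x$ and $\varphi_\mu$ are measurable. They are bounded and Lipschitz continuous in $(x,\mu,y)$, uniformly in $(t,u)$.
\end{assumption}

The Lipschitz condition in $\mu$ refers to the $2$-Wasserstein distance. We call the coefficients \emph{smooth} if, in addition, $\varphi_{xx}$, $\varphi_{x\mu}$, $\varphi_{y\mu}$ and $\varphi_{\mu\mu}$ exist and are bounded and Lipschitz in the same sense. Smooth coefficients satisfy \cite[Assumption 2.4]{SS}.

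Under Assumption \ref{ass}, equation \eqref{eq:state} has a unique strong solution for every control \cite[Theorem A.3]{DPT1}. By L\'evy's theorem, $\int\Gamma\dd W^0$ is a $d$-dimensional Brownian motion for every frame process. For this reason, the constants $c$ in Sections \ref{sec:var} and \ref{sec:main} depend only on $T$, $d$ and the constants in Assumption \ref{ass}.

\begin{definition}
A control is \emph{simple} if it takes finitely many values and there is a dyadic grid $t_j=jT2^{-l}$ such that, on each $[t_j,t_{j+1})$, it equals a Borel function of $x_0$ and $(W^1_{t_i},W^0_{t_i})_{i\le j}$.
\end{definition}

By Lemma \ref{lem:simple}, the value $V_k$ is the infimum of $J$ over simple controls.

\begin{lemma}\label{lem:rho}
For $k\ge d$ we have $0<1-\rho_{d,k}\le\frac{d+1}{2k}$. Moreover, $k(1-\rho_{d,k})\to\frac{d+1}{8}$ as $k\to\infty$.
\end{lemma}
\begin{proof}
Put $S=GG^*/k$. Then $\E S=I$ and $\E|S-I|^2=d(d+1)/k$. If $s_1,\dots,s_d$ are the eigenvalues of $S$, then
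\[
2d(1-\rho_{d,k})=\E\tr(\sqrt S-I)^2=\E\sum_{i=1}^d\frac{(s_i-1)^2}{(1+\sqrt{s_i})^2}.
\]
This gives the two bounds. The limit follows because $S\to I$ in probability and $k|S-I|^2$ is bounded in $L^2$.
\end{proof}

\section{The Rounding of Frames}\label{sec:round}
Fix $k\ge d$ and abbreviate
\[
\rho:=\rho_{d,k},\qquad\varepsilon:=\sqrt{1-\rho^2},\qquad\text{so that}\qquad 1-\rho\le\varepsilon^2\le2(1-\rho).
\]

\begin{definition}
Let $\tau_1,\dots,\tau_L>0$ have sum one. A frame $\Psi\in\cS_{d,Lk}$ is \emph{$\tau$-split} if $\Psi=(\sqrt{\tau_1}\,\Gamma^1,\dots,\sqrt{\tau_L}\,\Gamma^L)$ with $\Gamma^l\in\cS_{d,k}$.
\end{definition}

A split frame describes a controller who uses the frame $\Gamma^l$ of the $k$-model during a fraction $\tau_l$ of the time. The next lemma approximates arbitrary frames by split ones.

\begin{lemma}\label{lem:round}
Let $N\ge d$ and $\Gamma_1,\dots,\Gamma_M\in\cS_{d,N}$. There are weights $\tau_1,\dots,\tau_L$, a matrix $O\in\cS_{N,Lk}$ and $\tau$-split frames $\Psi_1,\dots,\Psi_M$ such that
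\begin{equation}\label{eq:round}
\Psi_i=\rho\,\Gamma_iO+\varepsilon\,\Xi_i,\qquad\text{with}\quad\Xi_i\in\cS_{d,Lk}\quad\text{and}\quad\Xi_iO^*=0 .
\end{equation}
\end{lemma}
\begin{proof}
For a $d\times k$ matrix $H$ of rank $d$, put $\pol(H):=(HH^*)^{-1/2}H\in\cS_{d,k}$. Let $G$ be a standard Gaussian $N\times k$ matrix. Then $H_i:=\Gamma_iG$ is a standard Gaussian $d\times k$ matrix, and it has rank $d$ almost surely. In the decomposition
\[
G=\Gamma_i^*H_i+(I-\Gamma_i^*\Gamma_i)G
\]
the second summand is centered and independent of $H_i$. By orthogonal invariance, $\E\sqrt{H_iH_i^*}$ is a multiple of the identity. Hence
\[
\E[\pol(H_i)G^*]=\E\big[\sqrt{H_iH_i^*}\big]\Gamma_i=\rho\sqrt k\,\Gamma_i,\qquad\E[GG^*]=kI_N .
\]
The mean of a finite-dimensional integrable random vector lies in the convex hull of any Borel set that carries its law. Applying this to $(GG^*,(\pol(\Gamma_iG)G^*)_{i\le M})$, we find weights $\tau_l$ and matrices $G_l$ such that all $\Gamma_iG_l$ have rank $d$ and
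\[
\sum_l\tau_lG_lG_l^*=kI_N,\qquad\sum_l\tau_l\pol(\Gamma_iG_l)G_l^*=\rho\sqrt k\,\Gamma_i .
\]
Define the block matrices $O:=k^{-1/2}(\sqrt{\tau_l}\,G_l)_{l\le L}$ and $\Psi_i:=(\sqrt{\tau_l}\pol(\Gamma_iG_l))_{l\le L}$. The two identities say that $OO^*=I_N$ and $\Psi_iO^*=\rho\Gamma_i$. It follows that $\Xi_i:=(\Psi_i-\rho\Gamma_iO)/\varepsilon$ satisfies $\Xi_iO^*=0$ and $\varepsilon^2\Xi_i\Xi_i^*=(1-2\rho^2+\rho^2)I_d$.
\end{proof}

\section{The Variational Equation}\label{sec:var}
Let $(\alpha,\Gamma)$ be a simple control of the $N$-model, and apply Lemma \ref{lem:round} to the finitely many values of $\Gamma$. We pass to the $Lk$-model. There $OW^0$ is an $N$-dimensional Brownian motion, and from now on $(\alpha,\Gamma)$ is evaluated at $(x_0,W^1,OW^0)$. Put $\Psi_t:=\Psi_i$ and $\Xi_t:=\Xi_i$ on $\{\Gamma_t=\Gamma_i\}$.

This yields two simple controls, $(\alpha,\Gamma O)$ and $(\alpha,\Psi)$, with states $X$ and $X'$. The first has the original cost $J(\alpha,\Gamma)$, since $\omega^0\mapsto O\omega^0$ maps Wiener measure to Wiener measure and does not involve $\omega^1$. By \eqref{eq:round}, the processes
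\[
\beta:=\int\Gamma O\dd W^0,\qquad\zeta:=\int\Xi\dd W^0
\]
are independent Brownian motions. The state $X$ is driven by $\beta$, and $X'$ is driven by $\rho\beta+\varepsilon\zeta$.

The orthogonal matrix $\mathsf R:=2O^*O-I$ satisfies $O\mathsf R=O$ and $\Xi_i\mathsf R=-\Xi_i$. Therefore the measure-preserving substitution $W^0\mapsto\mathsf RW^0$, which we call the \emph{reflection}, acts by
\begin{equation}\label{eq:refl}
(\alpha,\beta,X,\mu,\zeta)\mapsto(\alpha,\beta,X,\mu,-\zeta).
\end{equation}

\begin{lemma}\label{lem:var}
Under Assumption \ref{ass}, $|J(\alpha,\Psi)-J(\alpha,\Gamma)|\le c\,(1-\rho)$.
\end{lemma}
\begin{proof}
Write $\varphi_t$ and $\varphi'_t$ for a coefficient $\varphi$ evaluated along $X$ and $X'$, respectively. The difference $\Delta:=X'-X$ starts at zero and satisfies
\[
\mathrm{d}\Delta=(A'-A)\dd t+(B'-B)\dd W^1+(C'-C)\dd\beta-(1-\rho)C'\dd\beta+\varepsilon C'\dd\zeta .
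\]
We have $|\varphi'_t-\varphi_t|^2\le c(|\Delta_t|^2+\E^1|\Delta_t|^2)$, and $C'$ is bounded. The Burkholder--Davis--Gundy and Gronwall inequalities give
\begin{equation}\label{eq:delta}
\sup_t\E|\Delta_t|^4\le c\,\varepsilon^4 .
\end{equation}
Define the linearization along $X$ by
\[
D\varphi_t[\eta]:=\varphi_x(t,X_t,\mu_t,\alpha_t)\eta+\hat\E\big[\varphi_\mu(t,X_t,\mu_t,\alpha_t)(\hat X_t)\hat\eta\big].
\]
Differentiate $\varphi$ along the segment $X_t+\lambda\Delta_t$ and use the Lipschitz continuity of $\varphi_x$ and $\varphi_\mu$. This yields
\begin{equation}\label{eq:taylor}
\varphi'_t-\varphi_t=D\varphi_t[\Delta_t]+R^\varphi_t,\qquad|R^\varphi_t|\le c\big(|\Delta_t|^2+\E^1|\Delta_t|^2\big).
\end{equation}
By \eqref{eq:delta}, $\E|R^\varphi_t|^2\le c\varepsilon^4$.

The maps $D\varphi_t$ are uniformly bounded on $L^2$. Thus Picard iteration provides a unique square integrable solution of the variational equation
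\[
\mathrm{d}Y=DA[Y]\dd t+DB[Y]\dd W^1+DC[Y]\dd\beta+C\dd\zeta,\qquad Y_0=0 .
\]
The process $K:=\Delta-\varepsilon Y$ solves
\begin{align*}
\mathrm{d}K={}&(DA[K]+R^A)\dd t+(DB[K]+R^B)\dd W^1\\
&+\big(DC[K]+R^C-(1-\rho)C'\big)\dd\beta+\varepsilon(C'-C)\dd\zeta .
\end{align*}
Each inhomogeneous term has $L^2$-norm at most $c\varepsilon^2$, so $\sup_t\E|K_t|^2\le c\varepsilon^4$. Applying \eqref{eq:taylor} to $f$ and $g$, we obtain
\[
\left|J(\alpha,\Psi)-J(\alpha,\Gamma)-\varepsilon\,\E\left[\int_0^TDf_t[Y_t]\dd t+Dg_T[Y_T]\right]\right|\le c\,\varepsilon^2 .
\]
By \eqref{eq:refl} and uniqueness, the reflection turns $Y$ into $-Y$, while it fixes $Df$ and $Dg$. The expectation therefore vanishes.
\end{proof}

\section{The Time Sharing and the Grothendieck Inequality}\label{sec:main}
It remains to realize split frames with $k$ Brownian motions.

\begin{lemma}\label{lem:share}
Let Assumption \ref{ass} hold, and let $(\alpha,\Psi)$ be a simple control of the $Lk$-model whose frames are all $\tau$-split with the same weights $\tau$. Then $V_k\le J(\alpha,\Psi)$.
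\end{lemma}
\begin{proof}
Take a dyadic grid $(t_j)$ of mesh $h$ that refines the grid of the control. On $[t_j,t_{j+1})$ the control equals some $(\alpha_j,\Psi_j)$, where $\Psi_j=(\sqrt{\tau_l}\,\Gamma^l_j)_l$. This is a function of $\omega^1$ and of the first $j$ increments of the common noise.

\emph{Step 1: the control in the $k$-model.} Divide $[t_j,t_{j+1})$ into intervals $I_{j,l}$ of lengths $\tau_lh$. Let $W^0(I)$ denote the increment over $I$ of the $k$-dimensional common noise. The vectors
\[
\xi_j:=\big(\tau_l^{-1/2}W^0(I_{j,l})\big)_{l\le L}
\]
are independent with law $N(0,hI_{Lk})$, exactly like the increments of the common noise in the $Lk$-model. Evaluate $(\alpha_j,\Psi_j)$ at $\omega^1$ and $(\xi_i)_{i<j}$, and use the control $(\alpha_j,\Gamma_j^l)$ on $I_{j,l}$. This defines an admissible control $(\alpha^h,\Gamma^h)$ of the $k$-model, and
\begin{equation}\label{eq:incr}
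\int_{t_j}^{t_{j+1}}\Gamma^h_t\dd W^0_t=\sum_l\Gamma^l_jW^0(I_{j,l})=\Psi_j\xi_j .
\end{equation}

\emph{Step 2: a common Euler scheme.} For $\varphi\in\{A,B,C,f\}$, let $\bar\varphi(t,\cdot)$ be the time average of $\varphi$ over the grid interval containing $t$. It has the same bounds and Lipschitz constants as $\varphi$. Let $\underline t$ be the left endpoint of that interval.

Consider either of the two controls. Denote its action by $\alpha$, its state by $X$, and the integral of its frame against the common noise by $\beta$. Define $Y_0=x_0$ and
\[
\mathrm{d}Y_t=\bar A(z_t)\dd t+\bar B(z_t)\dd W^1_t+\bar C(z_t)\dd\beta_t,\qquad z_t:=(t,Y_{\underline t},\cL^1(Y_{\underline t}),\alpha_t),
\]
together with
\[
J^h:=\E\left[\int_0^T\bar f(z_t)\dd t+g(Y_T,\cL^1(Y_T))\right],\qquad e_h:=\sum_\varphi\E\int_0^T|\varphi-\bar\varphi|^2(z_t)\dd t .
\]
By \eqref{eq:incr} and induction on $j$, the grid values of $Y$ are the same functions of $\omega^1$ and of the common increments in both models. Hence $J^h$ and $e_h$ are the same for both controls. Since $\E|Y_t-Y_{\underline t}|^2\le ch$, Gronwall's inequality gives $\sup_t\E|X_t-Y_t|^2\le c(h+e_h)$ in both models. Comparing each cost with $J^h$, we find
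\begin{equation}\label{eq:euler}
|J(\alpha^h,\Gamma^h)-J(\alpha,\Psi)|\le c\sqrt{h+e_h}.
\end{equation}

\emph{Step 3: $e_h\to0$.} We compute $e_h$ in the $Lk$-model, where $X$ does not depend on $h$. For almost every $t$, Lebesgue's differentiation theorem gives $\bar\varphi(t,x,\mu,u)\to\varphi(t,x,\mu,u)$ for the finitely many values $u$ of $\alpha$ and for all $(x,\mu)$ in a countable dense set. The uniform Lipschitz bound extends this to all $(x,\mu)$. By dominated convergence,
\[
\tilde e_h:=\sum_\varphi\E\int_0^T|\varphi-\bar\varphi|^2(t,X_t,\mu_t,\alpha_t)\dd t\to0 .
\]
If we evaluate the consistency error along $X$ instead of $Y$, Gronwall's inequality gives $\sup_t\E|X_t-Y_t|^2\le c(h+\tilde e_h)$. By Lipschitz continuity, $e_h\le c(h+\tilde e_h)\to0$. The claim now follows from \eqref{eq:euler}.
\end{proof}

\begin{theorem}[Grothendieck Inequality]\label{thm:main}
Under Assumption \ref{ass}, for all $k\ge d$ and all $x_0\in L^2$,
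\[
0\le V_k-V_\infty\le c\,(1-\rho_{d,k})\le c\,\frac{d+1}{2k}.
\]
The constant $c$ depends only on $T$, $d$ and the constants in Assumption \ref{ass}.
\end{theorem}
\begin{proof}
For every $N$ and every simple control $(\alpha,\Gamma)$ of the $N$-model, Lemmas \ref{lem:share} and \ref{lem:var} give
\[
V_k\le J(\alpha,\Psi)\le J(\alpha,\Gamma)+c(1-\rho_{d,k}).
\]
Take the infimum over simple controls and over $N$, and apply Lemma \ref{lem:rho}.
\end{proof}

\section{The Optimal Constant}\label{sec:constant}
The lower bounds come from the following class of problems.

\begin{definition}
A \emph{tracking problem} has $T=2$, $A=B=0$, $g=0$ and
\[
C(t)=\mathbf 1_{[0,1]}(t)\,C_0,\qquad f(t,\mu,u)=\mathbf 1_{(1,2]}(t)\int\phi_u\dd\mu .
\]
Here $C_0$ is a constant matrix and $\phi_u(x)$ is continuous in $u$. The functions $\phi_u$, $\nabla\phi_u$ and $\nabla^2\phi_u$ are bounded and Lipschitz in $x$, uniformly in $u$. The problem is \emph{normalized} if $C_0=I_d$, $\phi_u\ge0$ and $\nabla^2\phi_u\le2I_d$.
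\end{definition}

These coefficients are smooth, because on $(1,2]$ we have $f_\mu=\nabla\phi_u$ and $f_{\mu\mu}=0$. The population moves until time $1$ and is then compared with the profile $\phi_u$ that fits it best. More precisely,
\begin{equation}\label{eq:track}
V_k=\inf_\Gamma\E\Big[\inf_{u\in U}\E^1\phi_u(X_1)\Big],\qquad X_1=x_0+C_0\beta_1,\qquad\beta_1=\int_0^1\Gamma_t\dd W^0_t .
\end{equation}
The inequality ``$\ge$'' is immediate. For ``$\le$'', choose an $\cF^0_1$-measurable almost minimizer in a countable dense subset of $U$.

\begin{theorem}\label{thm:constant}
\begin{enumerate}
\item[(i)] In every normalized tracking problem and for all $k\ge d$,
\[
V_k\le V_\infty+2(1-\rho_{d,k})\big(d+\sqrt{d\,V_\infty}\big).
\]
\item[(ii)] For all $v\ge0$ and $\delta>0$ there is a normalized tracking problem, with compact $U$ and finitely supported initial law, such that $|V_\infty-v|\le\delta$ and
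\[
V_k\ge v+2(1-\rho_{d,k})\big(d+\sqrt{d\,v}\big)-\delta\qquad\text{for all }k\ge d .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We use the construction of Section \ref{sec:var}. Here $\Delta_1=-(1-\rho)\beta_1+\varepsilon\zeta_1$, so $\E|\Delta_1|^2=2d(1-\rho)$. The bound on the Hessian gives
\[
\phi_u(x+y)\le\phi_u(x)+\nabla\phi_u(x)\cdot y+|y|^2 .
\]
Taking $y=-\nabla\phi_u(x)/2$ shows that $|\nabla\phi_u|^2\le4\phi_u$.

Now $J:=J(\alpha,\Gamma)=\int_1^2\bar\E\,\phi_{\alpha_t}(\hat X_1)\dd t$, and the same formula holds for $(\alpha,\Psi)$ with $X'$ in place of $X$. Insert $u=\alpha_t$, $x=\hat X_1$ and $y=\hat\Delta_1$ above. The term $\nabla\phi_{\alpha_t}(\hat X_1)\cdot\hat\zeta_1$ has mean zero by the reflection. For the term with $\hat\beta_1$ we use the Cauchy--Schwarz inequality. This gives
\[
J(\alpha,\Psi)\le J+2(1-\rho)\sqrt{dJ}+2d(1-\rho).
\]
We conclude with Lemma \ref{lem:share} and take the infimum as before.

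(ii) Put $R:=\sqrt d+\sqrt v$, and fix $m\ge d$ and $\sigma>0$. Let $Z$ be a standard Gaussian $d\times m$ matrix. Let $\theta$ be its conditional expectation given a finite $\sigma$-algebra, so fine that $\E|Z-\theta|^2\le\sigma^2$. Each particle receives a type with the law of $\theta$. The type will be encoded in $x_0$ in Step 3.

Let $U$ be the unit sphere of $\R^m$ and put $y_u:=R\,\theta u/\sqrt d$. We first study
\[
\tilde J(\Gamma):=\E\Big[\inf_{u\in U}\E^1|\beta_1-y_u|^2\Big].
\]
We have $\E|\beta_1|^2=d$ and $d-\sigma^2\le\E^1|\theta u|^2\le d$. Expanding the square gives
\begin{equation}\label{eq:expand}
0\le d+R^2-\frac{2R}{\sqrt d}\,\E\big|\E^1[\theta^*\beta_1]\big|-\tilde J(\Gamma)\le R^2\sigma^2 .
\end{equation}

\emph{Step 1: the $k$-model.} Let $M\in\R^{m\times k}$ with $|M|=1$. By \eqref{eq:dual} and Jensen's inequality,
\[
\big\langle\E^1[\theta^*\Gamma_t],M\big\rangle\le\E\|\theta M\|_1\le\E\|ZM\|_1=\E\tr\Big(\sum_{j=1}^ks_jg_jg_j^*\Big)^{1/2}.
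\]
Here $s_1,\dots,s_k\ge0$ are the eigenvalues of $M^*M$, which sum to one, and the $g_j$ are independent standard Gaussian vectors in $\R^d$. The right-hand side is a concave symmetric function of $(s_j)$. It is therefore largest at $s_j=1/k$, where it equals $d\rho_{d,k}$. Thus $|\E^1[\theta^*\Gamma_t]|\le d\rho_{d,k}$.

By the stochastic Fubini theorem, $\E^1[\theta^*\beta_1]=\int_0^1\E^1[\theta^*\Gamma_t]\dd W^0_t$. It\^o's isometry yields $\E|\E^1[\theta^*\beta_1]|\le d\rho_{d,k}$. By \eqref{eq:expand}, every frame process of the $k$-model satisfies
\[
\tilde J(\Gamma)\ge d+R^2-2R\sqrt d\,\rho_{d,k}-R^2\sigma^2=v+2(1-\rho_{d,k})\big(d+\sqrt{dv}\big)-R^2\sigma^2 .
\]

\emph{Step 2: the $m$-model.} Let each particle use a constant frame $\Gamma$ with $\langle\Gamma,\theta\rangle=\|\theta\|_1$, and put $H:=\E^1[\theta^*\Gamma]$. Then
\[
\tr H=\E\|\theta\|_1\ge d\sqrt m\,\rho_{d,m}-\sqrt d\,\sigma .
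\]
The length and the direction of $W^0_1$ are independent, and $\E|W^0_1|=\sqrt m\,\rho_{1,m}$. Hence
\[
\E\big|\E^1[\theta^*\beta_1]\big|=\E|HW^0_1|\ge\E\frac{W^0_1\cdot HW^0_1}{|W^0_1|}=\frac{\tr H}{m}\,\E|W^0_1|\ge(d\rho_{d,m}-\sigma)\rho_{1,m}.
\]
The last expression tends to $d$ as $m\to\infty$ and $\sigma\to0$. We fix $m$ and $\sigma$ such that $R^2\sigma^2\le\delta/2$ and, by \eqref{eq:expand}, $\tilde J(\Gamma)\le(R-\sqrt d)^2+\delta/2=v+\delta/2$.

\emph{Step 3: bounded coefficients.} Let $\theta_\iota$ be the finitely many values of $\theta$, and let $y_{u,\iota}$ be the corresponding values of $y_u$. Take $\ell>2\max_{u,\iota}|y_{u,\iota}|$. Let $\chi$ be smooth, concave and non-decreasing, with $\chi(s)=s$ for $s\le\ell^2$ and $\chi(s)=\chi_\infty$ for $s\ge4\ell^2$. Choose points $z_\iota\in\R^d$ at mutual distance more than $6\ell$. Put $x_0:=z_\iota$ on $\{\theta=\theta_\iota\}$ and
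\[
\phi_u(x):=\chi_\infty+\sum_\iota\big(\chi(|x-z_\iota-y_{u,\iota}|^2)-\chi_\infty\big).
\]
The summands have disjoint supports. Hence $0\le\phi_u\le4\ell^2$ and, by the concavity of $\chi$, $\nabla^2\phi_u\le2I_d$.

If $|\beta_1|\le\ell/2$, then $\phi_u(X_1)=|\beta_1-y_u|^2$. Otherwise both quantities lie in $[0,16|\beta_1|^2]$. Consequently, the functional in \eqref{eq:track} differs from $\tilde J(\Gamma)$ by at most $16\,\E[|\beta_1|^2;|\beta_1|>\ell/2]$. Since $\beta_1$ is standard normal for every control, this is at most $\delta/2$ for large $\ell$, uniformly in $k$ and $\Gamma$.

Steps 1 and 2 now give the lower bound on $V_k$ and $V_\infty\le V_m\le v+\delta$. Letting $k\to\infty$ in the lower bound gives $V_\infty\ge v-\delta$.
\end{proof}

\begin{remark}
By the quarter-circle law, $\rho_{d,d}\to8/(3\pi)$ as $d\to\infty$ (cf.\ \cite{BKS}). For the usual choice $k=d$, the worst-case loss at $v=0$ is therefore about $0.30\,d$ in large dimension. This is a fixed proportion of the total variance $d$ of the noise.
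\end{remark}

\section{The Optimal Rate}\label{sec:rate}
The problems in Theorem \ref{thm:constant}(ii) depend on $\delta$, and so do their constants in Assumption \ref{ass}. To obtain the rate $1/k$ with fixed coefficients we use a second configuration. It is known from the study of extremal correlation matrices \cite{GPW}, and we combine it with Welch's inequality \cite{Welch}.

Put $b(z):=\exp(-z^2/(1-z^2))$ for $|z|<1$ and $b(z):=0$ otherwise, and let $\psi:=1-b$. This function is smooth and vanishes at zero. Since $e^{-y}\le1/(1+y)$ for $y\ge0$, it satisfies
\[
1\ge\psi(z)\ge\psi_0(z):=\min(z^2,1).
\]
For $m\ge2$ let $\Theta_m\subset\R^m$ consist of the unit vectors
\[
e_i\quad(1\le i\le m),\qquad e_{ij}:=(e_i+e_j)/\sqrt2\quad(1\le i<j\le m).
\]
Let $\pi_m$ be the law that gives mass $1/2$ to each of the two families and is uniform within each. Suppose that $x_0$ encodes a type $\theta$ with law $\pi_m$. In the $k$-model, define
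\[
\kappa(m,k):=\inf_\gamma\E\Big[\inf_{w\in\R^m}\E^1\psi(\xi-\theta\cdot w)\Big],\qquad\xi:=\int_0^1\gamma_t\cdot\mathrm{d}W^0_t,
\]
where $\gamma$ runs through the progressively measurable unit vectors in $\R^k$. This quantity is non-increasing in $k$.

\begin{lemma}\label{lem:welch}
We have $\kappa(m,k)=0$ for $k\ge m$. For $k<m$,
\[
\kappa(m,k)\ge c_0\,\frac{m-k}{k(m-1)},\qquad c_0:=\frac1{2664}.
\]
\end{lemma}
\begin{proof}
For $k=m$ take $\gamma=\theta$ and $w=W^0_1$.

Now let $k<m$ and fix $\gamma$. Sample one particle of each type, independently given $W^0$. That is, replace $\Omega^1$ by the product, over all types, of the spaces $\Omega^1$ conditioned on the type. Denote the corresponding copies of $(\gamma,\xi)$ by $(\gamma_i,\xi_i)$ and $(\gamma_{ij},\xi_{ij})$. Consider the martingales
\[
\eta^{ij}_t:=\int_0^t\Big(\gamma_{ij}-\frac{\gamma_i+\gamma_j}{\sqrt2}\Big)\cdot\mathrm{d}W^0 .
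\]
We write $\operatorname{avg}$ for the average over $i<j$.

For every $w$,
\[
\eta^{ij}_1=(\xi_{ij}-e_{ij}\cdot w)-\frac{(\xi_i-w_i)+(\xi_j-w_j)}{\sqrt2}.
\]
Since $\sqrt{\psi_0}$ is subadditive,
\[
\psi_0(\eta_1^{ij})\le3\big(\psi(\xi_{ij}-e_{ij}\cdot w)+\psi(\xi_i-w_i)+\psi(\xi_j-w_j)\big).
\]
Average over $i<j$ and over the samples, keeping $\omega^0$ and $w$ fixed. Then take the infimum over $w$ and the expectation over $\omega^0$. This yields
\begin{equation}\label{eq:w1}
\operatorname{avg}\E\psi_0(\eta^{ij}_1)\le12\,\E\Big[\inf_w\E^1\psi(\xi-\theta\cdot w)\Big].
\end{equation}

Next, each $\eta=\eta^{ij}$ satisfies $\mathrm{d}\langle\eta\rangle_t\le(1+\sqrt2)^2\dd t\le6\dd t$. By It\^o's formula,
\[
\E\eta_1^4=6\,\E\int_0^1\eta_t^2\dd\langle\eta\rangle_t\le36\,\E\eta_1^2 .
\]
As $\psi_0(z)\ge z^2/(1+z^2)$, the Cauchy--Schwarz inequality gives $(\E\eta_1^2)^2\le\E\psi_0(\eta_1)\,\E[\eta_1^2+\eta_1^4]$. Hence
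\begin{equation}\label{eq:w2}
\E\eta_1^2\le37\,\E\psi_0(\eta_1).
\end{equation}

Finally, all the vectors $\gamma_i$ and $\gamma_{ij}$ have length one, so that
\[
\Big|\gamma_{ij}-\frac{\gamma_i+\gamma_j}{\sqrt2}\Big|^2\ge\Big(1-\sqrt{1+\gamma_i\cdot\gamma_j}\Big)^2\ge\frac{(\gamma_i\cdot\gamma_j)^2}{6}.
\]
The Gram matrix of $\gamma_1,\dots,\gamma_m$ has trace $m$ and rank at most $k$. Therefore $\sum_{i,j}(\gamma_i\cdot\gamma_j)^2\ge m^2/k$, where the sum includes the diagonal. By It\^o's isometry,
\[
\operatorname{avg}\E(\eta^{ij}_1)^2\ge\frac16\cdot\frac{m-k}{k(m-1)} .
\]
Together with \eqref{eq:w1} and \eqref{eq:w2}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:rate}
\begin{enumerate}
\item[(i)] For every $d\ge1$ there are coefficients of a tracking problem, with $C_0=I_d$ and compact $U$, such that
\[
\sup_{\cL(x_0)}\,(V_k-V_\infty)\ge\frac{c_0}{4k}\qquad\text{for all }k\ge d .
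\]
The supremum can be restricted to finitely supported laws.
\item[(ii)] For every $d\ge2$ there are a tracking problem with compactly supported initial law and a constant $c>0$ such that
\[
V_k>V_{k+1}\qquad\text{and}\qquad V_k-V_\infty\ge c\,k^{-1-\frac{13}{d-1}}\qquad\text{for all }k\ge d .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts, $\gamma$ is the first row of $\Gamma$, so that $\xi$ is the first coordinate of $\beta_1$. For $k\ge d$, every unit vector of $\R^k$ can be completed to a frame in a Borel way.

(i) For $m\ge2$ choose $\ell_m\ge1$ such that $(m+1)\,\P(|Z|>\ell_m)\le c_0/(4m)$ for a standard normal variable $Z$. For $\theta\in\Theta_m$ choose $z_{m,\theta}\in\R$ such that the intervals $[z_{m,\theta}-3\ell_m,z_{m,\theta}+3\ell_m]$, over all $m$ and $\theta$, are pairwise disjoint. Put
\[
U:=\prod_{m\ge2}[-\ell_m,\ell_m]^m,\qquad\phi_u(x):=1-\sum_{m\ge2}\sum_{\theta\in\Theta_m}b\big(x^1-z_{m,\theta}-\theta\cdot u_m\big).
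\]
Since $|\theta\cdot u_m|\le2\ell_m$, each summand is supported in its own interval. Thus $0\le\phi_u\le1$, and the derivatives of $\phi_u$ of every order are bounded uniformly in $u$.

Given $k\ge d$, take $m=2k$ and $x_0=(z_{m,\theta},0,\dots,0)$, where $\theta$ has law $\pi_m$. On $\{|\xi|\le\ell_m\}$ we have $\phi_u(X_1)=\psi(\xi-\theta\cdot u_m)$ for all $u$. By \eqref{eq:track} and Lemma \ref{lem:welch},
\[
V_k\ge\kappa(m,k)-\P(|Z|>\ell_m)\ge\frac{3c_0}{4m}.
\]
In the $m$-model take $\gamma=\theta$, and take $u_m=W^0_1$ whenever this vector lies in $[-\ell_m,\ell_m]^m$. Then
\[
V_\infty\le V_m\le(m+1)\,\P(|Z|>\ell_m)\le\frac{c_0}{4m}.
\]
The difference is at least $c_0/(2m)=c_0/(4k)$.

(ii) Write $x=(x^1,x')$ with $x'\in\R^{d-1}$, and let $C_0$ be the projection onto the first coordinate. Then $x'$ does not move, and it can store the type.

For $m\ge2$ let $s_m$ be the largest integer power of $2$ not exceeding $m^{-4/(d-1)}$. We have $|\Theta_m|\le m^2$ and $\sum_{m\ge2}m^2s_m^{d-1}<1$. Placing dyadic cubes in order of decreasing size, we find pairwise disjoint open cubes in $[0,1]^{d-1}$ with side lengths $s_m$ and centers $z_{m,\theta}$, one for each $m\ge2$ and $\theta\in\Theta_m$.

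Let $\chi$ be smooth and supported in $(-\frac12,\frac12)^{d-1}$, with $\chi(0)=1$. Put $U:=\prod_{m\ge2}\R^m$ and
\[
\phi_u(x):=\sum_{m\ge2}\sum_{\theta\in\Theta_m}s_m^3\,\chi\Big(\frac{x'-z_{m,\theta}}{s_m}\Big)\,\psi(x^1-\theta\cdot u_m).
\]
The summands have disjoint supports, and their derivatives up to order three are bounded uniformly. The series converges uniformly, together with its first two derivatives. Hence $\phi_u$ has the regularity required of a tracking problem.

Let $x_0=(0,z_{m,\theta})$ with probability $\lambda_m\pi_m(\theta)$, where $\lambda_m$ is proportional to $m^{-1-1/(d-1)}$. In \eqref{eq:track}, both the component $u_m$ and the frames of the particles with index $m$ can be optimized separately for each $m$. Therefore
\[
V_k=\sum_{m\ge2}\lambda_ms_m^3\,\kappa(m,k).
\]
By Lemma \ref{lem:welch} only the terms with $m>k$ contribute, so $V_\infty=0$. All terms are non-increasing in $k$, and so
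\[
V_k-V_{k+1}\ge\lambda_{k+1}s_{k+1}^3\,\kappa(k+1,k)>0 .
\]
For $m\ge2k$ we have $\kappa(m,k)\ge c_0/(2k)$. Moreover, $\lambda_ms_m^3\ge c\,m^{-1-13/(d-1)}$. Summing over $m\ge2k$ gives the last assertion.
\end{proof}

\section{The Third Adjoint Process and One More Brownian Motion}\label{sec:adjoint}
We return to the maximum principle. Let the coefficients be smooth. The $k$-model is a problem of the type studied in \cite{SS}, with the non-convex control domain $U\times\cS_{d,k}$ and the common-noise coefficient $\Sigma=C\Gamma$.

Let $(p,q,r)$, $P$ and $\mathfrak P$ be the first, second and third adjoint processes of an optimal control, as defined in \cite[Section 4]{SS}. Put $H=\langle A,p\rangle+\langle B,q\rangle+\langle\Sigma,r\rangle+f$. Suppose that the control is replaced by another admissible control on a set $E$ of times, and let $\delta$ denote the resulting change of a coefficient along the optimal state. By \cite[Proposition 6.1]{SS}, the cost changes by
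\begin{equation}\label{eq:SS}
\bar\E\int_E\Big(\delta H+\tfrac12\langle P,\delta B\,\delta B^*+\delta\Sigma\,\delta\Sigma^*\rangle+\tfrac12\langle\mathfrak P,\delta\Sigma\,\delta\hat\Sigma^*\rangle\Big)\dd t+o(|E|).
\end{equation}
That proposition is stated for a common noise of dimension $d$, but its proof does not use this. It is not needed in Sections \ref{sec:round}--\ref{sec:rate}.

\begin{proposition}\label{prop:test}
Let the coefficients be smooth, and let $(\alpha,\Gamma)$ be optimal in the $k$-model. Write $C_t$ for $C$ along this control, and put
\[
\Lambda_t:=C_t^*(P_tC_t-r_t\Gamma_t^*).
\]
If there is a bounded, progressively measurable process $\eta$ with values in $\R^d$ such that
\begin{equation}\label{eq:test}
\bar\E\int_0^T\Big(\eta_t\cdot\Lambda_t\eta_t+(C_t\eta_t)\cdot\mathfrak P_t\,\hat C_t\hat\eta_t\Big)\dd t<0,
\end{equation}
then $V_{k+1}<V_k$.
\end{proposition}
\begin{proof}
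Suppose that $V_{k+1}=V_k$. Then $(\alpha,(\Gamma,0))$ is optimal in the $(k+1)$-model. By uniqueness for the adjoint equations, $p$, $q$, $P$ and $\mathfrak P$ are unchanged, and $r$ becomes $(r,0)$.

For small $s>0$, keep the action and consider the frame
\[
\Gamma^s:=\big((I-s^2\eta\eta^*)^{1/2}\Gamma,\ s\eta\big)\in\cS_{d,k+1}.
\]
It gives $\delta B=0$ and $\delta\Sigma=C\big(-\frac{s^2}2\eta\eta^*\Gamma+O(s^4),\ s\eta\big)$. Consequently,
\[
\delta H=-\tfrac{s^2}{2}\,\eta\cdot C^*r\Gamma^*\eta+O(s^4)|r|,\qquad\delta\Sigma\,\delta\hat\Sigma^*=s^2C\eta\,(\hat C\hat\eta)^*+O(s^4),
\]
and the second formula also holds without the hats.

By optimality and Lebesgue's differentiation theorem, the expectation of the integrand in \eqref{eq:SS} is non-negative for almost every $t$. Integrate over $[0,T]$, divide by $s^2/2$ and let $s\to0$. The left-hand side of \eqref{eq:test} is then seen to be non-negative, which is a contradiction.
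\end{proof}

\begin{remark}
\begin{enumerate}
\item[(i)] Non-negativity of the form in \eqref{eq:test} is the counterpart of dual feasibility for a factorized semidefinite program \cite{BM}. The process $\Lambda$ plays the role of the multiplier for the constraint $\Gamma\Gamma^*=I_d$.
\item[(ii)] The third adjoint process does not account for all of the dependence on $k$. In a tracking problem its equation has zero source and zero terminal value, so $\mathfrak P\equiv0$ along every control. Nevertheless, Theorems \ref{thm:constant} and \ref{thm:rate} show that these problems realize the worst rate.
\end{enumerate}
\end{remark}

\section{A Simple Example}\label{sec:example}
In the following example the gain comes from $\mathfrak P$ alone. Its cost is quadratic and so falls outside Assumption \ref{ass}, but all quantities can be computed directly.

Let the type $\theta$ be uniform on three unit vectors $\theta_1,\theta_2,\theta_3\in\R^2$ with sum zero, and regard it as a frozen part of the state. The moving part is scalar and satisfies $\mathrm{d}X_t=\Gamma_t\dd W^0_t$ and $X_0=0$, where $\Gamma_t$ is a unit row vector of length $k\ge1$. The cost is
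\[
J(\Gamma)=-\E\big|\E^1[\theta X_1]\big|^2=-\E\int_0^1\big|\E^1[\theta\Gamma_t]\big|^2\dd t .
\]
For $k=1$ we have to maximize $|\frac13\sum_iv_i\theta_i|^2$ over $v\in[-1,1]^3$. The maximum is attained at $v=(1,-1,-1)$, and $V_1=-4/9$.

For general $k$, the identity $\E^1[\theta\theta^*]=\frac12I$ and Bessel's inequality give $|\E^1[\theta\Gamma_t]|^2\le\frac12$. Equality holds for $k=2$ and $\Gamma=\theta^*$. Hence
\[
V_1=-\tfrac49>-\tfrac12=V_2=V_\infty .
\]
Although the particles move on a line, a second common Brownian motion lowers the cost.

Condition \eqref{eq:test} detects this. In the moving coordinate, the adjoint processes of the optimal control for $k=1$ are
\[
p_t=-2\,\theta\cdot\E^1[\theta X_t],\qquad r_t=-\tfrac43\,\theta\cdot\theta_1,\qquad P_t=0,\qquad\mathfrak P_t=-2\,\theta\cdot\hat\theta .
\]
On the three types, $\Lambda$ takes the values $(\frac43,\frac23,\frac23)$. For $\eta=(0,1,-1)$, the left-hand side of \eqref{eq:test} equals $\frac49-\frac23<0$.

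\appendix
\section{Approximation by Simple Controls}\label{app}
\begin{lemma}\label{lem:simple}
Under Assumption \ref{ass}, $V_k$ is the infimum of $J$ over the simple controls of the $k$-model.
\end{lemma}
\begin{proof}
We first show that simple controls are dense for convergence in $\mathrm{d}t\otimes\P$-measure. Since $U\times\cS_{d,k}$ is separable, it suffices to approximate a control that takes values $a_1,\dots,a_M$ on progressive sets $E_1,\dots,E_M$.

As in the construction of the It\^o integral, each $\mathbf 1_{E_i}$ is a limit in $L^2(\mathrm{d}t\otimes\P)$ of adapted step processes on dyadic grids. By martingale convergence, each step can be taken to be a Borel function of $x_0$ and of the Brownian motions at finitely many dyadic times not later than the beginning of the step. Choose the value $a_i$ whenever $i$ is the first index whose approximant is largest. This gives simple controls that converge in measure.

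Now let $a^n\to a$ in measure, and let $X$ be the state of $a$. Evaluate $A$, $B$, $C\Gamma$ and $f$ at $(t,X_t,\mu_t)$ and at the controls $a^n_t$. By boundedness and continuity in the control, they converge in $L^2(\mathrm{d}t\otimes\P)$ to their values at $a_t$. The Lipschitz bounds and Gronwall's inequality give $\sup_t\E|X^n_t-X_t|^2\to0$, and hence $J(a^n)\to J(a)$.
\end{proof}

\end{document}
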